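# Asymptotic Optimality of Equal Power Allocation for Sub-Nyquist Estimation of WSS Processes with Random or Worst-Case Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimation of a band-limited wide-sense stationary (WSS) process from noisy point samples taken at any average rate up to the Nyquist rate. The observer knows the spectrum and chooses arbitrary sampling times and powers under an average power constraint. For long observation windows, we determine exactly the worst case of the optimal mean squared error over all spectra with a given distribution of levels, and show that equal power allocation achieves it. For even spectra with independent, identically distributed, bounded levels on $n$ equal subbands, the optimal error converges to the same value as $n\to\infty$, and every nearly optimal design gives nearly equal power to nearly all of its samples. The main tool is a law of large numbers for random circulant matrices that is uniform over all bounded diagonal weightings.

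## I. Introduction

In pilot-assisted transmission [1] and in many sensing applications, each measurement of a random process costs both power and a time slot. Bash, Goeckel and Towsley [2] showed that equal power allocation is asymptotically optimal for Wiener filtering when the measurements are equally spaced and meet the Nyquist criterion. We drop both assumptions and ask what error an observer with fewer measurements can guarantee, and whether unequal powers then help.

A limit on the number of samples destroys the convexity used in [2]. The optimal error also depends on how the spectrum is arranged, since some arrangements can be sampled without aliasing. Nevertheless, we show that the worst case over arrangements is given by one scalar equation. The same equation gives the optimal error for typical finely divided spectra with bounded levels. For those spectra, equal power is asymptotically both sufficient and necessary.

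Landau's theorem [3] bounds the rate needed for stable sampling of a multiband signal, but does not give the error in noise. Sampling patterns have been optimized for noise sensitivity and conditioning in [4], [5]. Frame bounds near the Landau rate and near isometry are studied in [6], [7]. Minimax capacity losses are found in [8] for samplers that are fixed before the spectrum is known. Our scalar equation is the one that arises when the rows and columns of a Fourier matrix are weighted at random, independently of each other [9], [10]. Its achievability for every spectrum follows from the determinantal sampling method of [11], [12].

Our main contribution is the converse, in which the design may depend on the spectrum. A random spectrum has only $n$ independent levels, while the observer has exponentially many designs to choose from, so concentration and a direct union bound do not suffice. We show that the effect of a single level on the error can be computed, for most levels, from a vanishing fraction of the design. This leaves the observer too little freedom to exploit the spectrum.

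Section II defines the problem and states the main theorem. Section III contains the supporting results, including the uniform law of large numbers. Section IV proves the main theorem, and Section V concludes.

## II. Sampling and Power Allocation Problem

Let $x(t)$ be a zero-mean WSS process whose power spectral density $S$ is integrable and vanishes outside $[-\frac12,\frac12]$. Thus the Nyquist rate is one. A *design* on $[0,T]$ consists of real times $t_1,\dots,t_m\in[0,T]$ and powers $P_j>0$. It yields the observations $\sqrt{P_j}\,x(t_j)+z_j$, where $\{z_j\}$ is white noise of unit variance, uncorrelated with $x$.

Fix a rate $0<\rho\le1$ and an average power $P>0$, and put $g=P/\rho$. A design is *admissible* if
$$m\le\rho T,\qquad \sum_jP_j\le PT .$$

Let $\phi_t(f)=\sqrt{S(f)}\exp(2\pi\mathrm i ft)$, a vector in $L^2[-\frac12,\frac12]$, and let $A=\sum_jP_j\phi_{t_j}\phi_{t_j}^*$. The best linear estimate of $x(s)$ has error variance $\phi_s^*(I+A)^{-1}\phi_s$. The mean squared error (MSE) over the window is therefore
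$$\mathcal E_T=\frac1T\operatorname{Tr}\left[\Lambda_T(I+A)^{-1}\right],\qquad \Lambda_T=\int_0^T\phi_s\phi_s^*\,ds.\tag{1}$$
An *equal power design* uses $\lfloor\rho T\rfloor$ distinct integer times, each with power $g$. Define
$$\mathcal E_{\rm opt}(S)=\liminf_{T\to\infty}\ \inf_{\text{admissible}}\mathcal E_T,\qquad \mathcal E_{\rm eq}(S)=\limsup_{T\to\infty}\ \min_{\text{equal power}}\mathcal E_T .$$
In both cases the design may depend on $S$.

The *level law* $\nu$ of $S$ is the distribution of $S(f)$ for $f$ uniform on $[-\frac12,\frac12]$. For $d\sim\nu$ and $p\ge0$, set
$$e(p)=\mathbb E\frac{d}{1+pd},\qquad a(p)=\mathbb E\frac{pd}{1+pd},\qquad b(p)=\mathbb E\frac{p}{1+pd}.$$
Here $e(p)$ is the Wiener error when every integer time is sampled with power $p$. Let $p_*$ solve
$$\frac{a(p_*)}{\rho}+\frac{b(p_*)}{P}=1,\qquad\text{and put}\quad e_*=e(p_*).\tag{2}$$
The left side increases strictly from zero and is at least one at $p=P$. Hence $p_*\in(0,P]$ is unique, and $e_*$ is continuous in $\rho$, in $P$, and under weak convergence of $\nu$.

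Finally, draw $d_1,\dots,d_n$ independently from $\nu$ and define the random spectrum
$$S_n(f)=d_i\quad\text{for}\quad \frac{i-1}{2n}\le|f|<\frac{i}{2n}.$$

**Theorem 1.** *Let $0<\rho\le1$ and $P>0$, and let $\nu$ be a law on $[0,\infty)$ with finite positive mean.*

*(a) Every $S$ with level law $\nu$ satisfies $\mathcal E_{\rm opt}(S)\le\mathcal E_{\rm eq}(S)\le e_*$. The supremum of $\mathcal E_{\rm opt}(S)$ over these spectra equals $e_*$, even if $S$ is required to be even.*

*(b) If $\nu$ has bounded support, then $\mathcal E_{\rm opt}(S_n)$ and $\mathcal E_{\rm eq}(S_n)$ converge in probability to $e_*$ as $n\to\infty$.*

*(c) If $\nu$ has bounded support, then for each $\epsilon>0$ there is $\delta>0$ such that the following holds for $S_n$ with probability tending to one. For all sufficiently large $T$, every admissible design with $\mathcal E_T\le e_*+\delta$ has at least $(\rho-\epsilon)T$ samples with $|P_j-g|\le\epsilon$.*

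At $\rho=1$ we have $p_*=P$, which recovers the equal power error of [2].

As a second example, let $S$ be the indicator of a set of measure $B<\rho$, so that $B$ is the Landau rate. Then $e_*=B/(1+p_*)$, whereas Nyquist sampling gives $B/(1+P)$. By (2), the worst-case power penalty for sampling at rate $\rho$ satisfies
$$\lim_{P\to\infty}\frac{P}{p_*}=\frac{\rho(1-B)}{\rho-B}.$$
For sparse spectra sampled at twice the Landau rate, this penalty approaches 3 dB.

## III. Prerequisites

We first bound the average error of a design that is chosen before the levels are drawn. We then prove that, in a periodic model, choosing the design afterwards makes no difference to leading order. The section ends with the comparison of Toeplitz and circulant matrices that connects this model to (1).

### A. Designs Independent of the Spectrum

Bounds of the following kind were conjectured for frames under random erasures in [13], and proved for low moments in [14]. We need a version with blocks and with a stability statement. Its proof starts from leave-one-out identities of the type used in [15].

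**Lemma 1.** *Let $\nu$ have bounded support and positive mean. Let $V=[V_1\ \cdots\ V_n]$ be a fixed $m\times N$ matrix with blocks of equal width, where $m\le\rho N$ and $\operatorname{Tr}[VV^*]\le PN$. Let $\Delta=\operatorname{diag}(d_1I,\dots,d_nI)$ with independent $d_i\sim\nu$. Then*
$$\mathcal M(V)\equiv\frac1N\,\mathbb E\operatorname{Tr}\left[\Delta(I+V^*V\Delta)^{-1}\right]\ge e_* .$$
*For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon,\nu,\rho,P$, such that $\mathcal M(V)\le e_*+\delta$ forces at least $(\rho-\epsilon)N$ rows of $V$ to have squared norm within $\epsilon$ of $g$.*

*Proof.* Put $\psi=e/(1-a)$, so that $b\psi=a$. Replacing $(d,V,P)$ by $(d/c,\sqrt c\,V,cP)$ for a suitable $c$, we may assume $\psi(p_*)=1$. Then (2) gives
$$a_*\equiv a(p_*)=b(p_*)=\frac{\rho g}{1+g},\qquad e_*=1-a_* .$$

*A scalar inequality.* Define $h=b+(g^2+3g)a-ga\psi$, so that $h(p_*)=g^2\rho+P$. We claim that, for some $\kappa>0$,
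$$h(p)-h(p_*)\ge-\kappa\,(e(p)-e_*)\qquad\text{for all }p\ge0.\tag{3}$$

For integers $0\le j<l$ and $r>0$, the ratio $\mathbb E[d^l(1+pd)^{-r}]/\mathbb E[d^j(1+pd)^{-r}]$ is nonincreasing in $p$. Indeed, its derivative is $-r$ times a covariance of the increasing functions $d^{l-j}$ and $d/(1+pd)$. Hence $\psi$ is nonincreasing, and $a'/(-e')$ and $b'/(-e')$ are nondecreasing. Integration from $p_*$ shows that $a$ and $b$ each satisfy an inequality of the form (3).

Since $e=\psi-a\psi$,
$$(1-a_*)(a\psi-a_*)=(a-a_*)+a_*(e-e_*)+(a-a_*)(\psi-1).$$
The last product is nonpositive, so
$$h-h(p_*)\ge(b-a_*)+\left(g^2+3g-\frac{g}{1-a_*}\right)(a-a_*)-\frac{ga_*}{1-a_*}(e-e_*).$$
The middle coefficient is positive because $1/(1-a_*)\le1+g$. This proves (3).

*Matrix identities.* After multiplying $V$ on the left by a unitary matrix, assume $VV^*=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$. Let $M=(I+V\Delta V^*)^{-1}$ and $\mu_t=\mathbb EM_{tt}$. Let $M_i$ be $M$ with $d_i$ set to zero, and let $X_i=V_i^*M_iV_i$. Then $X_i$ is independent of $d_i$, and
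$$MV_i=M_iV_i(I+d_iX_i)^{-1}.\tag{4}$$
The $i$th diagonal block of $\Delta(I+V^*V\Delta)^{-1}=\Delta-\Delta V^*MV\Delta$ is thus $d_i(I+d_iX_i)^{-1}$. If $\xi$ is a uniformly chosen eigenvalue of $X_1\oplus\dots\oplus X_n$, it follows that $\mathcal M(V)=\mathbb Ee(\xi)$.

Let $\mathbb E_i$ denote the average over $d_i$ alone, and put $K_i=\mathbb E_iM\succeq0$. By (4),
$$V_i^*K_iV_i=b(X_i),\qquad \mathbb E_i[d_iMV_i]=K_iV_i\psi(X_i).$$
Consequently $I-\mathbb EM=\sum_i\mathbb E[K_iV_i\psi(X_i)V_i^*]$ and $(\mathbb EM)VV^*=\sum_i\mathbb E[K_iV_iV_i^*]$. Taking traces,
$$N\,\mathbb Ea(\xi)=\sum_t(1-\mu_t),\qquad N\,\mathbb Eb(\xi)=\sum_t\gamma_t\mu_t.\tag{5}$$

Define $y_t\ge0$ by $\mu_t=1/(1+\gamma_ty_t)$, with $y_t=0$ if $\gamma_t=0$, and let $Y=\operatorname{diag}(y_t)$. The same identities give
$$0\le\sum_i\mathbb E\left\|K_i^{1/2}\big(V_i\psi(X_i)-YV_i\big)\right\|_F^2=N\,\mathbb E[a(\xi)\psi(\xi)]-\sum_t\gamma_t\mu_ty_t^2.\tag{6}$$

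*The bound.* Let $q(y)=1+(g^2+3g)y-gy^2$. By (5) and (6), $N\,\mathbb Eh(\xi)\le\sum_t\gamma_t\mu_tq(y_t)$. Direct expansion shows that
$$\sigma(\gamma,y)\equiv g^2+\gamma-\frac{\gamma q(y)}{1+\gamma y}=\frac{(g-\gamma\sqrt y)^2+g\gamma\sqrt y\,(\sqrt y-1)^2(\sqrt y+2)}{1+\gamma y}\ge0 .$$
Using (3) and $\sum_t\gamma_t\le PN$, we obtain
$$\kappa N\big(\mathcal M(V)-e_*\big)\ge g^2(\rho N-m)+\sum_t\sigma(\gamma_t,y_t)\ge0.\tag{7}$$

*Stability.* Suppose that $\sigma(\gamma,y)\to0$ along a sequence. If $\gamma y\to\infty$ along a subsequence, the second term of the numerator forces $y\to1$, and the first then forces $\sigma\to\infty$. So $\gamma y$ is bounded. It follows that $\gamma\sqrt y\to g$, then that $y\to1$, and finally that $\gamma\to g$.

Hence, as $\delta\to0$, (7) implies that $m=(\rho-o(1))N$ and that all but $o(N)$ of the $\gamma_t$ equal $g+o(1)$. Since $\sum_t\gamma_t\le g\rho N$, the trace norm of $VV^*-gI$ is $o(N)$. This norm bounds the sum of the absolute values of the diagonal entries in the original basis. ∎

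### B. A Uniform Law of Large Numbers

Fix positive integers $Q$ and $C$, and let $L=2QCn$. Index $\mathbb C^L$ by the integers modulo $L$. Denote the standard basis by $\delta_t$, and the Fourier basis by $\chi_j(t)=L^{-1/2}\exp(2\pi\mathrm i jt/L)$. For $1\le i\le n$, let
$$J_i=\{j:\ (i-1)C\le j<iC\ \text{ or }\ -iC\le j<-(i-1)C\},$$
and let $\Pi_i$ be the orthogonal projection onto the span of $\{\chi_j:j\in J_i\}$. The circulant counterpart of $S_n$ is
$$D=D(d)=\sum_{i=1}^nd_i\Pi_i .$$

**Definition 1 (Gates and words).** Let $|c_t|\le1$ for all $t$. A *diagonal gate* is a matrix whose $t$th column is $c_t\delta_t$. A *matching gate* is a matrix whose $t$th column is $c_t\chi_{\pi(t)}$, for a permutation $\pi$. A *word of length $k$* is a product $W=U_0DU_1\cdots DU_k$ with diagonal gates $U_0,\dots,U_k$.

Every gate is a contraction, and the adjoint of a word is a word. Until Corollary 1, the $d_i$ are independent and identically distributed (i.i.d.) in $[0,1]$, and implied constants depend only on $k,Q,C$.

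**Theorem 2.** *For each $k$ there is $c>0$ such that*
$$\mathbb E\sup_{U_0,\dots,U_k}\big|\operatorname{Tr}W-\mathbb E\operatorname{Tr}W\big|=O(n^{1-c}),$$
*where the inner expectation is taken with the diagonal gates held fixed.*

The proof samples a small part of each gate. This idea is borrowed from lower bounds for locally decodable codes [16] and from classical simulations of quantum query algorithms [17], [18]. We need two lemmas.

**Lemma 2.** *For any fixed gates, a word of length $k$ satisfies $\|(\mathbb EW)\chi_j\|_\infty=O(n^{-1/2}\log^kn)$ for all $j$.*

*Proof.* Write $D_{st}=r(s-t)$, where $r=\sum_id_ir_i$ and $r_i(h)=L^{-1}\sum_{j\in J_i}\exp(2\pi\mathrm i jh/L)$. Every absolute row sum of $\mathbb EW$ is at most
$$\sum_{h_1,\dots,h_k}\big|\mathbb E[r(h_1)\cdots r(h_k)]\big|.$$
Expand this moment as a sum, over partitions, of products of joint cumulants. By independence, the joint cumulant of $r(h_1),\dots,r(h_s)$ is the $s$th cumulant of $d_1$ times $\sum_ir_i(h_1)\cdots r_i(h_s)$. The latter is a sum of $(2C)^s$ terms, each of modulus
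$$L^{-s}\left|\sum_{l=0}^{n-1}\exp\frac{2\pi\mathrm i\,l(\pm h_1\pm\dots\pm h_s)}{2Qn}\right| .$$
Summing this over $h_1,\dots,h_s$ gives the mean modulus of a Dirichlet kernel of length $n$ at $2Qn$ equally spaced points, which is $O(\log n)$. The row sums are therefore $O(\log^kn)$, and $\|\chi_j\|_\infty=L^{-1/2}$. ∎

**Lemma 3.** *Let $Y_0,\dots,Y_r$ be contractions, with $r\ge1$, and let $u,v$ be unit vectors. Let $\Xi_1,\dots,\Xi_r$ be diagonal matrices whose diagonal entries are all independent, centered, and of variance at most $1/\alpha$. Then*
$$\mathbb E\,|u^*Y_0\Xi_1Y_1\cdots\Xi_rY_rv|^2\le\alpha^{-r}\min\left(\|Y_0^*u\|_\infty^2,\ \|Y_rv\|_\infty^2\right).$$

*Proof.* Distinct monomials in the diagonal entries are orthogonal. The left side is thus at most
$$\alpha^{-r}\sum_{t_1,\dots,t_r}|(Y_0^*u)_{t_1}|^2\,|(Y_1)_{t_1t_2}|^2\cdots|(Y_{r-1})_{t_{r-1}t_r}|^2\,|(Y_rv)_{t_r}|^2 .$$
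Bound either end factor by its maximum, and sum over the indices starting from that end. Each row and column of a contraction has norm at most one. ∎

*Proof (Theorem 2).* We show by induction on $k$ that, for some $c>0$ depending on $k$,
$$\mathbb E\sup_{W,Z}\big|\operatorname{Tr}[WZ]-\mathbb E\operatorname{Tr}[WZ]\big|=O(n^{1-c}),\tag{8}$$
$$\mathbb E\sup_W\sum_j\|W\chi_j\|_\infty=O(n^{1-c}).\tag{9}$$
The suprema run over the gates of a word of length $k$ and over one further gate $Z$ of either kind. The theorem is the case $Z=I$ of (8). Both statements are immediate for $k=0$.

*Step 1: (8) implies (9) at the same length.* For a matching gate, $\operatorname{Tr}[WZ]=\sum_tc_t\,\delta_t^*W\chi_{\pi(t)}$. By Lemma 2 and (8), the expected supremum of $|\operatorname{Tr}[WZ]|$ over words and matching gates is $O(n^{1-c'})$ for some $c'>0$.

Suppose that $\sum_j\|W\chi_j\|_\infty=2\epsilon L$ with $\epsilon>0$. At least $\epsilon L$ columns of the contraction $(\delta_t^*W\chi_j)_{t,j}$ then contain an entry of modulus at least $\epsilon$. Each row contains at most $\epsilon^{-2}$ such entries, so at least $\epsilon^3L$ of them lie in distinct rows and distinct columns. A suitable matching gate gives $|\operatorname{Tr}[WZ]|\ge\epsilon^4L$. Jensen's inequality now yields (9) with exponent $c'/4$.

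It remains to prove (8) at length $k$, assuming (9) with exponent $c$ at all smaller lengths. Put
$$\alpha=n^{-c/(k+3)},\qquad \eta=\alpha^{1/3}.$$

*Step 2: interpolation.* Write $\omega=(U_0,\dots,U_k,Z)$ and $F_\omega(d)=\operatorname{Tr}[WZ]$. A phase can be absorbed in $U_0$, so we may replace the modulus in (8) by the real part. Round the real and imaginary parts of each $c_t$ toward zero, to multiples of $1/L$. This changes $F_\omega$ by $O(1)$ and leaves $O(L^3)$ possibilities for each column of each gate.

Let $\omega=\omega(d)$ attain the resulting finite maximum, and let $d'$ be an independent copy of $d$. We must bound $\operatorname{Re}\mathbb E[F_\omega(d)-F_\omega(d')]$.

For $\theta\in[0,1]$, use independent coins to set $y_i=d_i$ with probability $\theta$, and $y_i=d_i'$ otherwise. Let $y^{i\to z}$ be $y$ with its $i$th coordinate replaced by $z$, and define
$$\partial_i(y)=F_\omega(y^{i\to d_i})-F_\omega(y^{i\to d_i'}).$$
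Differentiating in $\theta$ conditionally on $d$ and $d'$ gives
$$\mathbb E[F_\omega(d)-F_\omega(d')]=\int_0^1\sum_i\mathbb E\,\partial_i(y)\,d\theta.\tag{10}$$
We bound the integrand uniformly in $\theta$.

Regard $WZ$ as a cyclic product. A *segment* $G$ is the product lying strictly between two occurrences of $D$, possibly the same occurrence. A segment contains fewer than $k$ factors $D$, and contains each of the $k+2$ gates at most once.

Let $w_i(y;z)=F_\omega(y^{i\to z})-F_\omega(y)$, so that $\partial_i(y)=w_i(y;d_i)-w_i(y;d_i')$. Substitute $D(y^{i\to z})=D(y)+(z-y_i)\Pi_i$ and expand. This expresses $w_i(y;z)$ as a fixed polynomial, depending only on $k$ and $C$, in $z-y_i$ and the numbers
$$\chi_j^*G(y)\chi_l,\qquad j,l\in J_i,\quad G\text{ a segment}.\tag{11}$$
All these arguments lie in the unit disc, where the polynomial is bounded and Lipschitz.

*Step 3: hiding some levels.* Let $\mathcal I$ contain each index $i$ with probability $\eta$, independently of everything else. Form $\tilde y$ from $y$ by replacing the coordinates in $\mathcal I$ with fresh independent levels. We claim that
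$$\mathbb E\big[\,|\partial_i(y)-\partial_i(\tilde y)|\ \big|\ i\in\mathcal I\,\big]=O(\sqrt\eta).$$

Since $\partial_i$ does not depend on the $i$th coordinate of its argument, we may take $\tilde y_i=y_i$ in proving the claim. The difference $G(\tilde y)-G(y)$ telescopes into fewer than $k$ terms $G'(\tilde y)(D(\tilde y)-D(y))G''(y)$, with $G'$ and $G''$ contractions. The vector $v=G''(y)\chi_l$ is independent of $\mathcal I$, so the mean of $\|(D(\tilde y)-D(y))v\|^2$ given $v$ is at most
$$\eta\sum_{i'\ne i}\|\Pi_{i'}v\|^2\le\eta .$$
Each number in (11) thus changes by $O(\sqrt\eta)$ in mean, which proves the claim. Consequently
$$\sum_i\mathbb E\,\partial_i(y)=\frac1\eta\,\mathbb E\sum_{i\in\mathcal I}\big[w_i(\tilde y;d_i)-w_i(\tilde y;d_i')\big]+O(n\sqrt\eta).\tag{12}$$

*Step 4: sampling the gates.* Retain each column of each gate independently with probability $\alpha$. Divide the retained columns by $\alpha$, and set the others to zero. This replaces a gate $\Gamma$ by $\Gamma(I+\Xi)$, with $\Xi$ as in Lemma 3. Let $\hat G$ be the segment $G(\tilde y)$ computed from the sampled gates.

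The difference $\hat G-G(\tilde y)$ is a sum of $O(1)$ products $Y_0\Xi_1\cdots\Xi_rY_r$, with $1\le r\le k+2$. At least one of $Y_0$ and $Y_r$ does not contain $Z$, and is therefore a word in $D(\tilde y)$ of length less than $k$. Apply Lemma 3 conditionally on $\omega$ and $\tilde y$. The vector $\tilde y$ has the same law as $d$, and (9) is uniform in the gates. Hence
$$\mathbb E\sum_i\sum_{j,l\in J_i}\big|\chi_j^*(\hat G-G(\tilde y))\chi_l\big|=O\big(\alpha^{-(k+2)/2}n^{1-c}\big)=O(n\alpha).$$

Project each number $\chi_j^*\hat G\chi_l$ onto the unit disc, which cannot increase its error, and substitute the results in the polynomial for $w_i(\tilde y;z)$. This gives uniformly bounded functions $\hat w_i$ on $[0,1]$ with
$$\mathbb E\sum_i\sup_z|\hat w_i(z)-w_i(\tilde y;z)|=O(n\alpha).\tag{13}$$

*Step 5: counting.* Condition on $\mathcal I$, on $\tilde y$, and on the positions of the retained columns. Let $s$ be the number of those columns, so that $\mathbb Es=(k+2)\alpha L$. The functions $\hat w_i$ depend on $\omega$ only through the retained columns, which have $L^{O(s)}$ possible values.

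Under this conditioning, the variables $d_i,d_i'$ with $i\in\mathcal I$ are still i.i.d. For each fixed value of the retained columns,
$$\operatorname{Re}\sum_{i\in\mathcal I}\big[\hat w_i(d_i)-\hat w_i(d_i')\big]$$
is therefore a sum of at most $n$ independent, bounded, centered terms. By Hoeffding's inequality, its expected maximum over all such values is $O(\sqrt{ns\log L})$. Averaging over the conditioning gives $O(n\sqrt{\alpha\log n})$.

Together with (12) and (13), this bounds the real part of (10) by
$$O\left(n\sqrt\eta+n\eta^{-1}\sqrt{\alpha\log n}\right)=O\left(n\alpha^{1/6}\sqrt{\log n}\right).$$
This proves (8) and completes the induction. ∎

For positive semidefinite $R$ and $U$, write $\Phi(R,U)=\operatorname{Tr}[R(I+UR)^{-1}]$.

**Corollary 1.** *Let the $d_i$ be i.i.d. in $[0,\beta]$, and fix $u<\infty$. With the supremum taken over diagonal matrices,*
$$\mathbb E\sup_{0\preceq U\preceq uI}\big|\Phi(D,U)-\mathbb E\Phi(D,U)\big|=o(n).$$

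*Proof.* We have $\Phi(D,U)=\operatorname{Tr}[D(I+D^{1/2}UD^{1/2})^{-1}]$. Approximate $1/(1+z)$ uniformly on $[0,\beta u]$ by a polynomial, and apply Theorem 2, after rescaling, to each term $\operatorname{Tr}[D(UD)^k]$. ∎

### C. Toeplitz and Circulant Matrices

We need a form of the usual asymptotic equivalence [19] that is uniform in $n$. Let $T$ be a multiple of $2Cn$. Let $R$ be the $QT\times QT$ Toeplitz matrix with symbol $s(\theta)=S_n(Q\theta)$, $|\theta|\le\frac12$. Let $D^\oplus$ be block diagonal with $T/(2Cn)$ copies of $D$.

**Lemma 4.** *If all levels lie in $[0,\beta]$, then $\|R-D^\oplus\|_F^2=O(\beta^2QT/\sqrt C)$, with an absolute implied constant.*

*Proof.* Take $s$ right-continuous. It is constant on cells of width $C/L$, and $D$ has eigenvalues $s(j/L)$. Let $s_1$ be the Fejér mean of $s$ of order $\ell=\lceil L/\sqrt C\rceil$. At distance $\tau$ from the nearest cell boundary,
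$$|s-s_1|=O\big(\beta\min(1,(\ell\tau)^{-1})\big).$$
The mean of $|s-s_1|^2$ is thus $O(\beta^2/\sqrt C)$, both over the circle and over the points $j/L$. By Parseval's identity, replacing $s$ by $s_1$ in either matrix costs no more than the asserted bound.

The two matrices built from $s_1$ agree in every row farther than $\ell$ from the ends of its block. The remaining rows form a fraction $O(1/\sqrt C)$ of all rows, and each has norm at most $\beta$. ∎

## IV. Asymptotic Optimality of Equal Power Allocation

*Proof (Theorem 1).*

*Achievability.* We use the regularized determinantal sampling of [12], with an exact count of the samples. Fix $0<\rho'<\rho$, and let $p$ solve (2) for rate $\rho'$ and power $g\rho'$. With $\theta=p/g<1$, that equation reads
$$\theta+(1-\theta)a(p)=\rho'.$$

Let $J$ contain each integer in $[0,T]$ independently with probability $\theta$, and put $A_J=g\sum_{t\in J}\phi_t\phi_t^*$. Its mean $\bar A$ corresponds to sampling every integer in $[0,T]$ with power $p$. The determinant
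$$\det\Big(I+\sum_tw_t\phi_t\phi_t^*+z\phi_s\phi_s^*\Big)$$
is affine in each $w_t$. Taking expectations and comparing coefficients of $z$ gives $\mathbb E\det(I+A_J)=\det(I+\bar A)$ and
$$\mathbb E\left[\det(I+A_J)\,\phi_s^*(I+A_J)^{-1}\phi_s\right]=\det(I+\bar A)\,\phi_s^*(I+\bar A)^{-1}\phi_s .$$

Reweight the law of $J$ by $\det(I+A_J)/\det(I+\bar A)$. Under the new law, the mean of $\mathcal E_T$ is the MSE of $\bar A$. This tends to $e(p)$, because at each time the finite-window error decreases to the Wiener error as the ends of the window recede.

Let $\lambda_k$ be the eigenvalues of the covariance matrix of $x(0),\dots,x(\lfloor T\rfloor)$. The same affine dependence shows that, under the new law,
$$\mathbb Ez^{|J|}=\prod_k\frac{1-\theta+z(\theta+p\lambda_k)}{1+p\lambda_k}.$$
Thus $|J|$ is distributed as a sum of independent Bernoulli variables. By Szegő's theorem for integrable symbols [20], the empirical law of the $\lambda_k$ converges weakly to $\nu$. Hence $|J|/T\to\theta+(1-\theta)a(p)=\rho'$ in probability.

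Since $\mathcal E_T\ge0$, some $J$ has $|J|\le\rho T$ and $\mathcal E_T\le e(p)+o(1)$. Adding integer samples until there are $\lfloor\rho T\rfloor$ cannot increase the error. Letting $\rho'\uparrow\rho$ proves
$$\mathcal E_{\rm opt}(S)\le\mathcal E_{\rm eq}(S)\le e_*.\tag{14}$$

*Reduction to the periodic model.* Let $\nu$ be supported in $[0,\beta]$, take $S=S_n$, and fix $\delta>0$. Consider any admissible design. Increasing $T$ to the next multiple of $2Cn$ preserves admissibility and changes $\mathcal E_T$ by $O(\beta Cn/T)$, which is negligible for large $T$. So assume that $T$ is such a multiple.

We have $\|\Lambda_T\|\le\beta$ and, in trace norm, $\|\phi_t\phi_t^*-\phi_{t'}\phi_{t'}^*\|_1\le2\pi\beta|t-t'|$. Make the following three changes in (1).

1. Move each sample to a nearest point of the grid $\{0,1/Q,\dots,T-1/Q\}$, and merge coincident samples by adding their powers. The MSE changes by at most $2\pi\beta^2P/Q$.
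2. Delete the samples whose merged power exceeds a constant $H$. This changes $(I+A)^{-1}$ by a contraction of rank at most $PT/H$, so the MSE changes by at most $\beta P/H$.
3. Replace $\Lambda_T$ by its Riemann sum on the grid. The MSE changes by at most $2\pi\beta/Q$.

The Gram matrix of the vectors $Q^{-1/2}\phi_{t/Q}$ is the matrix $R$ of Lemma 4. The resulting expression is therefore $\Phi(R,U)/T$, where $U$ is diagonal and its entries are $Q$ times the remaining powers. In particular, $0\preceq U\preceq QHI$.

For positive semidefinite $R,R'$ of norm at most $\beta$,
$$R(I+UR)^{-1}-R'(I+UR')^{-1}=(I+RU)^{-1}(R-R')(I+UR')^{-1}.$$
Each inverse has norm at most $1+\beta QH$, because $(I+UR)^{-1}=I-UR(I+UR)^{-1}$ and $0\preceq R(I+UR)^{-1}\preceq R$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\frac1T\big|\Phi(R,U)-\Phi(D^\oplus,U)\big|=O\left((1+\beta QH)^2\beta QC^{-1/4}\right).$$
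Choose $Q$ and $H$, and then $C$, so that all the errors above total at most $\delta/2$ for large $T$. These choices do not depend on $n$, the levels, or the design.

*The converse.* The quantity $\Phi(D^\oplus,U)$ is a sum of $T/(2Cn)$ terms $\Phi(D,U')$, where $U'$ runs over the diagonal blocks of $U$. By Corollary 1, with probability tending to one, every possible term is within $\delta Cn$ of its expectation over fresh levels. This event depends only on $d_1,\dots,d_n$, so it covers all $T$ and all designs at once.

Write $D^\oplus=X\Delta X^*$. The $T$ orthonormal columns of $X$ are the vectors $\chi_j$, $j\in J_1\cup\dots\cup J_n$, placed in each block and grouped by subband. Let $V$ consist of the nonzero rows of $U^{1/2}X$. It has at most $\rho T$ rows, and their squared norms are the remaining powers. Moreover,
$$\Phi(D^\oplus,U)=\operatorname{Tr}[\Delta(I+V^*V\Delta)^{-1}].$$
Lemma 1 applies with $N=T$. On the event just described, every admissible design on every sufficiently long window satisfies
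$$\mathcal E_T\ge\mathcal M(V)-\delta\ge e_*-\delta.\tag{15}$$

*Part (b).* The level law of $S_n$ converges weakly to $\nu$ almost surely. Thus (14) and the continuity of $e_*$ give the upper bound, and (15) gives the lower bound.

*Part (c).* If $\mathcal E_T\le e_*+\delta$, then $\mathcal M(V)\le e_*+2\delta$ by (15). For small $\delta$, Lemma 1 provides at least $(\rho-\epsilon/2)T$ grid points whose merged power is within $\epsilon/2$ of $g$. There are at most $\rho T$ samples, so at most $\epsilon T/2$ of these points received more than one. Each of the others carries the power of a single original sample.

*Part (a).* Only the claim about the supremum remains. Construct a law $\nu_k$ from $\nu$ as follows: round the levels down to multiples of $1/k$, cap them at $k$, and move a fraction $1/k$ of the mass of each positive level to zero. Then $\nu_k$ has finite support and converges weakly to $\nu$.

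Draw $S_n$ from $\nu_k$. With probability tending to one, its level law is stochastically dominated by $\nu$. Matching quantiles then gives an even spectrum $S\ge S_n$ whose level law is exactly $\nu$. The error of every linear estimator is nondecreasing in the spectrum, so $\mathcal E_{\rm opt}(S)\ge\mathcal E_{\rm opt}(S_n)$. Apply part (b) to $\nu_k$ and let $k\to\infty$. ∎

*Convergence:* In (15) it suffices that $T$ exceed a constant multiple of $n$, with the constant depending only on $\delta$, $\beta$ and $P$. The exponents in Theorem 2 decrease quickly with the word length, and we do not claim a rate in $n$ for Theorem 1.

## V. Conclusion

For a band-limited WSS process sampled at any average rate up to the Nyquist rate, equation (2) gives the exact worst case of the optimal linear estimation error over spectra with a given level law. Equal power allocation on a subset of the Nyquist grid asymptotically achieves this error or less for every such spectrum. For random spectra with many subbands and bounded i.i.d. levels, no choice of times and powers does asymptotically better, and nearly optimal allocations are nearly equal. Structured spectra can allow a smaller error, and the theorem does not identify the best design for an individual spectrum.
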